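\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A short proof of the existence theorem\\ for sub-Lorentzian problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lokutsievskiy and Podobryaev proved that on a regular sub-Lorentzian manifold with $H^1(M)=0$ every reachable point is reached by a longest path, provided that there is a closed time orientation form satisfying a growth condition with respect to a complete Riemannian metric. We give a one-page proof of this theorem under the same hypotheses. It uses no differential inclusions, weak convergence or causality theory. We pass to the limit in one scalar inequality, which shows both that the limit of a maximizing sequence is admissible and that it is longest.
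\end{abstract}

\section{Problem statement}

In Minkowski spacetime the velocity $\xi$ of a particle lies in the future cone $\xi_0\ge(\xi_1^2+\xi_2^2+\xi_3^2)^{1/2}$, and the time shown by its clock is the integral of $(\xi_0^2-\xi_1^2-\xi_2^2-\xi_3^2)^{1/2}$. Among all motions from one event to another, the uniform one makes this time largest. In a sub-Lorentzian problem the future cone is replaced by a field of convex cones on a manifold, and the square root by a concave homogeneous function. One asks whether the largest value of the integral is still attained.

L.\,V.~Lokutsievskiy and A.\,V.~Podobryaev~\cite[Theorem~1]{LP} found a sufficient condition for this, reproduced below as Theorem~\ref{th:exist}. The purpose of this note is to give a simpler proof. Apart from calculus for Lipschitz functions of one variable, we use three textbook results: the Hopf--Rinow theorem, the Arzel\`a--Ascoli theorem, and finite-dimensional convex separation in the form~\eqref{eq:dual}. The earlier proofs and the sources of the ideas are discussed in Section~\ref{sec:discussion}.

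\section{Sub-Lorentzian manifolds}

We use the setting of~\cite{LP}. Let $M$ be a connected smooth manifold and let $\pi:TM\to M$ be the projection.

\begin{definition}
A \emph{sub-Lorentzian manifold} $(M,C^+,\nu)$ has, in every tangent space, a non-empty convex cone $C^+_x\subset T_xM$ with apex $0$ that contains no line, and an \emph{anti-norm} on this cone. The latter is an upper semicontinuous function $\nu_x:T_xM\to\R\cup\{-\infty\}$ that is non-negative on $C^+_x$, equals $-\infty$ elsewhere, and satisfies
\[
    \nu_x(\lambda\xi)=\lambda\nu_x(\xi),\qquad \nu_x(\xi+\zeta)\ge\nu_x(\xi)+\nu_x(\zeta)
    \qquad(\lambda>0,\ \ \xi,\zeta\in T_xM).
\]
The manifold is \emph{regular} if $\nu$ is upper semicontinuous on the whole of $TM$.
\end{definition}

In~\cite{LP} regularity also includes the closedness of $\bigcup_x C^+_x$. This is automatic, since the union equals $\{\nu\ge0\}$. The cones may have empty interior, and their dimension may vary.

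\begin{definition}
A Lipschitz path $\gamma:[0,1]\to M$ is \emph{admissible} if $\dot\gamma(t)\in C^+_{\gamma(t)}$ for a.e.\ $t$. Its \emph{length} is
\[
    \ell(\gamma)=\int_0^1\nu(\dot\gamma(t))\,dt .
\]
We write $\dist_{SL}(x_0,x_1)$ for the supremum of $\ell$ over the admissible paths from $x_0$ to $x_1$, and call such a path \emph{longest} if it attains the supremum.
\end{definition}

In the regular case the integral exists and is finite, because an upper semicontinuous function is Borel and is bounded above on compact sets.

We need one fact from convex analysis~\cite[Corollary~13.2.1]{R}: a lower semicontinuous, convex, positively homogeneous function $\R^n\to\R\cup\{+\infty\}$, not identically $+\infty$, is the pointwise supremum of its linear minorants. For the function $-\nu_x$ it reads
\begin{equation}\label{eq:dual}
    \nu_x(\xi)=\inf\{p(\xi)\mid p\in T_x^*M,\ \ p\ge\nu_x\text{ on }T_xM\}\qquad\text{for all }\xi\in T_xM.
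\end{equation}
This formula also holds outside the cone, where both sides equal $-\infty$. Thus the covectors $p\ge\nu_x$ detect admissibility as well as length.

\section{Existence theorem}

Given a Riemannian metric on $M$, we write $|\cdot|$ for its norm and $\dist_R$ for its distance. By $H^1(M)$ we mean de Rham cohomology.

\begin{theorem}[Lokutsievskiy--Podobryaev]\label{th:exist}
Let $(M,C^+,\nu)$ be a regular sub-Lorentzian manifold with $H^1(M)=0$, equipped with a complete Riemannian metric. Suppose that a point $A\in M$ and a $1$-form $\tau$ on $M$ satisfy
\begin{enumerate}
    \item[\emph{(1)}] $\tau_x(\xi)\ge|\xi|/(1+\dist_R(A,x))$ for all $x\in M$ and $\xi\in C^+_x$;
    \item[\emph{(2)}] $d\tau=0$.
\end{enumerate}
Then, for any $x_0,x_1\in M$, a longest path from $x_0$ to $x_1$ exists if and only if an admissible one does.
\end{theorem}

The mechanism of the proof can be seen in the flat case.

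\begin{example}
Let $M=\R^n$, with $C^+$ and $\nu$ independent of the point, and let $\gamma$ be an admissible path from $x_0$ to $x_1$. For every linear function $p\ge\nu$, integration gives $\ell(\gamma)\le p(x_1)-p(x_0)$. By~\eqref{eq:dual},
\[
    0\le\ell(\gamma)\le\nu(x_1-x_0).
\]
So the segment from $x_0$ to $x_1$ is both admissible and longest. In the general case we apply this argument to short arcs, replacing the linear function by any function with differential $p$ at the point in question.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
A longest path is admissible by definition. Conversely, suppose that there is an admissible path from $x_0$ to $x_1$. Since $d\tau=0$ and $H^1(M)=0$, the form $\tau$ is exact, so it has the same integral $S$ along all Lipschitz paths from $x_0$ to $x_1$. Put
\[
    a=1+\dist_R(A,x_0),\qquad L=ae^{S},\qquad
    K=\{\xi\in TM\mid \dist_R(x_0,\pi(\xi))\le L,\ |\xi|\le L\}.
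\]
The set $K$ is compact by the Hopf--Rinow theorem.

\begin{lemma}\label{lem:bound}
Every admissible path $\gamma$ from $x_0$ to $x_1$ has an admissible reparametrization on $[0,1]$, of the same length, whose velocity lies in $K$ almost everywhere.
\end{lemma}

\begin{proof}
Let $\sigma(t)=\int_0^t|\dot\gamma(s)|\,ds$. Then $1+\dist_R(A,\gamma(t))\le a+\sigma(t)$, so condition~(1) of the theorem gives
\[
    S=\int_0^1\tau(\dot\gamma)\,dt\ge\int_0^1\frac{\dot\sigma}{a+\sigma}\,dt=\ln\frac{a+\sigma(1)}{a}.
\]
Hence $1+\sigma(1)\le a+\sigma(1)\le L$. Take $(t+\sigma(t))/(1+\sigma(1))$ as the new parameter. This is an increasing bi-Lipschitz change of variable on $[0,1]$, so by homogeneity it preserves admissibility and length. The new speed is $(1+\sigma(1))\,|\dot\gamma|/(1+|\dot\gamma|)\le L$. In particular, the path stays within distance $L$ of $x_0$.
\end{proof}

Choose admissible paths $\gamma_k$ from $x_0$ to $x_1$ with $\ell(\gamma_k)\to\dist_{SL}(x_0,x_1)$ and $\dot\gamma_k\in K$ a.e., and set
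\[
    z_k(t)=\int_0^t\nu(\dot\gamma_k(s))\,ds .
\]
The paths $\gamma_k$ are $L$-Lipschitz and lie in the compact set $\pi(K)$. The functions $z_k$ vanish at $0$ and satisfy $0\le\dot z_k\le\max_K\nu<\infty$. By the Arzel\`a--Ascoli theorem we may assume that $\gamma_k\to\gamma$ and $z_k\to z$ uniformly. Then $\gamma$ is a Lipschitz path from $x_0$ to $x_1$, and $z$ is a non-decreasing Lipschitz function with $z(0)=0$ and $z(1)=\dist_{SL}(x_0,x_1)$.

\begin{lemma}\label{lem:key}
If $\gamma$ and $z$ are differentiable at $t\in(0,1)$, then $\dot z(t)\le\nu(\dot\gamma(t))$.
\end{lemma}

\begin{proof}
Let $y=\gamma(t)$. Fix $\varepsilon>0$, a covector $p\ge\nu_y$, and a smooth function $f:M\to\R$ with $d_yf=p$. The set
\[
    B=\{\xi\in K\mid \nu(\xi)\ge df(\xi)+\varepsilon\}
\]
is compact because $\nu$ is upper semicontinuous, and it does not meet $T_yM$ because $p\ge\nu_y$. So some ball about $y$ is disjoint from $\pi(B)$. For all small $h>0$ and all large $k$, the arc $\gamma_k([t,t+h])$ lies in this ball. Therefore $\nu(\dot\gamma_k)\le df(\dot\gamma_k)+\varepsilon$ a.e.\ on $[t,t+h]$, and integration gives
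\begin{equation}\label{eq:main}
    z_k(t+h)-z_k(t)\le f(\gamma_k(t+h))-f(\gamma_k(t))+\varepsilon h .
\end{equation}
Let $k\to\infty$, then divide by $h$ and let $h\to0$. We obtain $\dot z(t)\le p(\dot\gamma(t))+\varepsilon$. By~\eqref{eq:dual}, the infimum of the right-hand side over $\varepsilon$ and $p$ is $\nu(\dot\gamma(t))$.
\end{proof}

Since $\gamma$ and $z$ are Lipschitz, Lemma~\ref{lem:key} gives $\nu(\dot\gamma)\ge\dot z\ge0$ almost everywhere. As $\nu=-\infty$ outside the cones, the path $\gamma$ is admissible. Moreover,
\[
    \ell(\gamma)\ge\int_0^1\dot z\,dt=z(1)=\dist_{SL}(x_0,x_1),
\]
so $\gamma$ is longest.
\end{proof}

\begin{remark}\label{rem:bounded}
The form $\tau$ is used only in Lemma~\ref{lem:bound}, where the inequality $\int_\gamma\tau\le S$ would suffice. So, for given $x_0$ and $x_1$, the hypotheses $d\tau=0$ and $H^1(M)=0$ can be replaced by the assumption that $\int_\gamma\tau$ is bounded above on the admissible paths from $x_0$ to $x_1$.
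\end{remark}

\section{Invariant structures}

The existence theorem for homogeneous spaces~\cite[Theorem~2]{LP} assumes that $\tau$ is exact only on the reachable set from $x_0$, so that its integral along an admissible path from $x_0$ depends only on the endpoint. By Remark~\ref{rem:bounded}, the same proof covers this case.

\begin{corollary}
Let a Lie group $G$ act transitively on $M$, preserving a sub-Lorentzian structure $(C^+,\nu)$, a Riemannian metric and a $1$-form $\tau$. Suppose that $\tau_{x_0}>0$ on $C^+_{x_0}\setminus\{0\}$. If the set of admissible paths from $x_0$ to $x_1$ is non-empty and $\int_\gamma\tau$ is bounded above on it, then it contains a longest path.
\end{corollary}

\begin{proof}
A homogeneous Riemannian metric is complete. Local sections of the map $g\mapsto gx_0$ give trivializations of $TM$ in which $\nu$ does not depend on the base point, so the structure is regular. The unit vectors of $C^+_{x_0}$ form a compact set, hence $\tau(\xi)\ge c|\xi|$ on $C^+_{x_0}$ for some $c>0$. By invariance this holds on every cone. Apply Remark~\ref{rem:bounded} to the form $\tau/c$.
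\end{proof}

\section{Discussion of the proof}\label{sec:discussion}

The prototype of Theorem~\ref{th:exist} is the Avez--Seifert theorem for globally hyperbolic Lorentzian manifolds, see~\cite{BEE}. We know of two earlier routes to existence for general cones and anti-norms.

The original proof~\cite{LP} parametrizes paths by the integral of $\tau$ and turns the problem into a differential inclusion on $M\times\R$. Three lemmas show that the sections $C^+_x\cap\{\tau=1\}$, and the truncated hypographs of $\nu$ over them, are convex, compact and upper semicontinuous in $x$. The conclusion is then drawn from Filippov's theorems on existence, continuation and compactness of solutions~\cite[Ch.~2, \S7]{F}, which have to be carried over from $\R^n$ to manifolds. The passage to the limit takes place inside these cited theorems.

The second route, available when no cone is $\{0\}$, goes through causality theory. Beden~\cite[Theorem~3.1]{B} derives global hyperbolicity from a more general growth condition, using the same sections and Filippov's theorem. One can then apply Minguzzi's Avez--Seifert theorem for closed Lorentz--Finsler spaces~\cite[Theorem~2.55]{M}, which predates~\cite{LP}. That result rests in turn on a limit curve theorem and on a theorem on the upper semicontinuity of length.

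In the present proof, Lemma~\ref{lem:key} does the work of the set-valued analysis in the first route, and of both limit theorems in the second. It is short for three reasons. Inequality~\eqref{eq:main} contains no derivatives, so uniform convergence is enough. Nearby tangent spaces are compared only through the scalar function $\nu-df$ on a compact set, so no charts or enlarged cones are needed. Finally, formula~\eqref{eq:dual} includes the value $-\infty$, so admissibility of the limit needs no argument of its own.

The ingredients have precedents. The overall scheme is the direct method of the calculus of variations, and the estimate in Lemma~\ref{lem:bound} is of Gronwall type; compare~\cite[Lemma~3.3]{B}. Recording the accumulated length as an extra variable $z$ is standard in optimal control and is used in both~\cite{LP} and~\cite{M}. Examining the limit at a point of differentiability is the idea behind Filippov's closure argument~\cite[Ch.~2]{F}, of which Lemma~\ref{lem:key} may be viewed as a scalar dual form, and behind the blow-up method of Fonseca and M\"uller~\cite{FM}. The closest geometric argument is that of Bernard and Suhr~\cite[Lemma~2.12 of the arXiv version]{BS}, who use local Lyapunov functions to show that a limit curve is causal for a closed cone field; their lemma does not involve length. Our functions $f$ are local, approximate versions of the steep functions ($df\ge\nu$) studied in~\cite{M}. The contribution of this note is to combine these ideas so that, once the velocities are bounded, the whole theorem follows from the single inequality~\eqref{eq:main}.

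\begin{thebibliography}{9}

\bibitem{LP}
L.\,V.~Lokutsievskiy, A.\,V.~Podobryaev. Existence theorem for sub-Lorentzian problems. J.~Dyn. Control Syst. 30 (2024). arXiv:2401.07975

\bibitem{R}
R.\,T.~Rockafellar. Convex Analysis. Princeton University Press (1970)

\bibitem{BEE}
J.\,K.~Beem, P.\,E.~Ehrlich, K.\,L.~Easley. Global Lorentzian Geometry. 2nd ed. Marcel Dekker (1996)

\bibitem{F}
A.\,F.~Filippov. Differential Equations with Discontinuous Righthand Sides. Kluwer (1988)

\bibitem{B}
R.\,G.~Beden. Global hyperbolicity criterion for regular sub-Lorentzian manifolds. arXiv:2611.19336 (2026)

\bibitem{M}
E.~Minguzzi. Causality theory for closed cone structures with applications. Rev. Math. Phys. 31, 1930001 (2019). arXiv:1709.06494

\bibitem{FM}
I.~Fonseca, S.~M\"uller. Quasi-convex integrands and lower semicontinuity in $L^1$. SIAM J. Math. Anal. 23, 1081--1098 (1992)

\bibitem{BS}
P.~Bernard, S.~Suhr. Lyapounov functions of closed cone fields: from Conley theory to time functions. Commun. Math. Phys. 359, 467--498 (2018). arXiv:1512.08410

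\end{thebibliography}

\end{document}
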